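# Maximal classes of functions and the scope of feasibility conditions in nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

Call a collection of continuous mappings $F:\mathbf R^n\to\mathbf R^n$, $n\ge1$, a closed class if it contains the isotone functions of one variable and is preserved by nonnegative combinations, translations, dilations, limits, and the relabeling, adjunction and elimination of variables. The variables may be of finitely many types. We prove that every proper closed class lies in a maximal one. The maximal classes are, with weights or signs attached to the types, those of the block triangular, the gradient, the off-diagonally antitone, and the $\ell_p$-accretive mappings, $1\le p\le\infty$. In any closed class, all feasible linear complementarity problems are solvable if and only if all strictly feasible nonlinear ones are. If the class is irreducible and is defined by a condition on the Jacobian, then feasibility always implies solvability if and only if the class consists of off-diagonally antitone mappings, or of diagonally dominant mappings with common weights. Among such classes, the two feasibility theorems of Moré are therefore the only ones.

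## 1. Introduction

Let $F:\mathbf R^n\to\mathbf R^n$ have components $f_1,\dots,f_n$, order $\mathbf R^n$ componentwise, and let $e$ be the vector of ones. The nonlinear complementarity problem asks for an $x^*$ with

$$x^*\ge0,\qquad Fx^*\ge0,\qquad (x^*,Fx^*)=0. \tag{1}$$

We call $F$ *feasible* if $Fu\ge0$ for some $u\ge0$, and *strictly feasible* if $Fu>0$ for some $u\ge0$.

When $Fx=Ax+q$, feasibility implies solvability if $A$ is positive semidefinite [5], has non-positive off-diagonal entries [3], or is diagonally dominant with nonnegative diagonal [7, 14]. Moré [14] asked how far such results remain true for nonlinear mappings. He extended the last two in full, and the first under strict feasibility. Megiddo [12] showed that strictness cannot be dropped. Later work has widened the sufficient conditions, for matrices [6] and for strictly feasible mappings [10, 17], and has characterized individual matrices and mappings with various solvability properties [1, 13]. To our knowledge, it has not been decided whether the familiar list of classes is complete, or why only some of the linear theorems extend.

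The classes just mentioned share a property that accounts for much of their usefulness. Membership survives when systems are added together and when variables are eliminated, so that it can be checked one piece of a large system at a time. Our purpose is to answer both questions for all classes with this property.

Section 2 defines these *closed classes*. In Section 3 we prove that a closed class either contains every continuous mapping or is contained in a class of block triangular, gradient, off-diagonally antitone, or $\ell_p$-accretive mappings, and that each of these is maximal. Apart from triangularity, then, a common variational principle, a common ordering and a common $\ell_p$ norm are the only things that can keep a closed class from being universal. The statement is modeled on Post's completeness theorem for Boolean functions [16].

Section 4 deals with feasibility. In every closed class, the linear feasibility theorem is equivalent to the nonlinear strict feasibility theorem, and both are decided by the matrices of order two. For closed classes defined by a condition on the Jacobian, we find the exact condition under which feasibility alone suffices. In the irreducible case it leaves only the two cases found by Moré, up to a scaling of the variables.

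Our mappings are defined on all of $\mathbf R^n$. Families that are not preserved by addition, such as the P-functions and the pseudomonotone mappings, are not closed classes and are not classified here.

## 2. Closed classes

Many conditions, such as weighted diagonal dominance, do not treat all variables alike. To include them, fix a finite nonempty set $T$ of *types*. Each index $i$ of a mapping or square matrix carries a type, which is part of the data. If $c\in\mathbf R^T$, then $c_i$ denotes the value of $c$ at the type of $i$. The unweighted theory is the case of one type.

**Definition 2.1.** A collection $\mathcal C$ of continuous mappings $F:\mathbf R^n\to\mathbf R^n$, $n\ge1$, is a *closed class* if the following hold.

(a) Every continuous isotone function of one variable, of any type, is in $\mathcal C$.

(b) Let $F\in\mathcal C$ have $m$ variables, let $\pi:\{1,\dots,m\}\to\{1,\dots,n\}$ be a type-preserving injection, and let $E$ be the $n$ by $m$ matrix with ones in the positions $(\pi(i),i)$ and zeros elsewhere. Then $x\mapsto EF(E^{\mathsf T}x)$ is in $\mathcal C$. We say that $F$ has been *placed* on $\pi(1),\dots,\pi(m)$.

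(c) The members with a given list of types form a convex cone which is closed under uniform convergence on compact sets. With $F$, it contains $x\mapsto F(\lambda x+a)$ for all $\lambda>0$ and $a\in\mathbf R^n$.

(d) Let $F\in\mathcal C$, $n\ge2$, and suppose that for some $\mu>0$ the function $f_k(x)-\mu x_k$ is everywhere isotone in $x_k$. Then solving $f_k(x)=0$ for $x_k$ and substituting in the other components gives a member of $\mathcal C$.

The class is *proper* if it omits some continuous mapping. We write $\mathcal M$ for the set of matrices $A$ such that $x\mapsto Ax$ is in $\mathcal C$. The class is *local* if it contains every smooth ($C^\infty$) mapping all of whose Jacobians lie in $\mathcal M$.

For $1\le p<\infty$, a mapping is *$\ell_p$-accretive* if, for all $x$ and $y$,

$$\sum_{x_i\ne y_i}\operatorname{sgn}(x_i-y_i)\,|x_i-y_i|^{p-1}\,[f_i(x)-f_i(y)]\ge0 .$$

It is *$\ell_\infty$-accretive* if $(x_k-y_k)[f_k(x)-f_k(y)]\ge0$ whenever $|x_k-y_k|=\|x-y\|_\infty$. The case $p=2$ gives the monotone mappings. The case $p=\infty$ is the nonlinear diagonal dominance of [14], and for a matrix it means that $a_{kk}\ge\sum_{j\ne k}|a_{kj}|$ for all $k$.

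**Definition 2.2.** The *standard classes* consist of the continuous mappings that satisfy one of the following conditions.

- $\mathcal T_U$, for $\emptyset\ne U\subsetneq T$: $f_i$ does not depend on $x_j$ if the type of $i$ is in $U$ and that of $j$ is not.
- $\mathcal G_c$, for $c\in\mathbf R^T$ with no zero component: $(c_1f_1,\dots,c_nf_n)$ is a gradient.
- $\mathcal Z_\varepsilon$, for $\varepsilon\in\{\pm1\}^T$: $\varepsilon_i\varepsilon_jf_i$ is antitone in $x_j$ for all $i\ne j$.
- $\mathcal A_{p,w}$, for $1\le p\le\infty$ and $0<w\in\mathbf R^T$: $x\mapsto WF(W^{-1}x)$ is $\ell_p$-accretive, where $W=\operatorname{diag}(w_i)$.

We write $\mathcal Z$ for $\mathcal Z_e$, the off-diagonally antitone mappings.

**Lemma 2.3.** *Every standard class is a local closed class.*

*Proof.* Properties (a), (b) and (c) are immediate. For (d), write the variables as $(x,t)$, let $f$ be the component belonging to $t$, and let $t=h(x)$ solve $f(x,t)=0$. Then $h$ is continuous, because $|h(x)-h(y)|\le|f(x,h(y))|/\mu$. By a diagonal change of variables we may take $\varepsilon=w=e$.

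In $\mathcal T_U$, if the type of $t$ is in $U$, then $h$ depends only on variables with types in $U$. Otherwise the components with types in $U$ do not involve $t$. In $\mathcal Z$, the function $h$ is isotone. Both classes therefore satisfy (d).

In $\mathcal G_c$, choose the sign of the potential $g$ so that $h(x)$ minimizes $g(x,\cdot)$. Then $g(y,h(y))-g(x,h(x))$ lies between $g(y,h(y))-g(x,h(y))$ and $g(y,h(x))-g(x,h(x))$. Hence $g(x,h(x))$ has gradient $(\nabla_xg)(x,h(x))$.

In $\mathcal A_{p,e}$ with $p<\infty$, the eliminated term of the defining sum is zero. For $p=\infty$, let $r=\|x-y\|_\infty>0$. Comparing $(x,h(y)+r)$ with $(y,h(y))$ gives $f(x,h(y)+r)\ge0$. By symmetry $|h(x)-h(y)|\le r$, and (d) follows.

Locality is clear for $\mathcal T_U$ and $\mathcal Z_\varepsilon$, and is the symmetry criterion for gradients in the case of $\mathcal G_c$. For $\mathcal A_{p,w}$, use $Fx-Fy=A(x-y)$, where $A$ is the mean of $F'$ on the segment from $y$ to $x$. ∎

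Now let $\mathcal C$ be any closed class. A type is *passive* if no matrix in $\mathcal M$ has a negative diagonal entry of that type. Let $V_{\sigma\tau}$ be the set of pairs $(-a_{12},-a_{21})$ obtained from the matrices in $\mathcal M$ of order two and types $(\sigma,\tau)$. This is a convex cone, and exchanging the two coordinates turns it into $V_{\tau\sigma}$. As usual, a P-matrix has positive principal minors and a $\mathrm P_0$-matrix has nonnegative ones.

**Lemma 2.4.** *Let $\mathcal C$ be a closed class.*

(a) *$\mathcal M$ is preserved by increasing diagonal entries, by taking the Schur complement of a principal submatrix that is a P-matrix, and by passing to principal submatrices. Diagonal entries whose type is not passive may be changed at will.*

(b) *Every $F\in\mathcal C$ is a locally uniform limit of smooth mappings with Jacobians in $\mathcal M$. Hence a standard class that contains $\mathcal M$ contains $\mathcal C$. Moreover, given $x$, $u$ and $\nu>0$, there is an $A\in\mathcal M$ with $\|Fx-Fu-A(x-u)\|_\infty\le\nu$.*

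(c) *If all types of $A\in\mathcal M$ are passive, then $A$ is a $\mathrm P_0$-matrix, and $A+D$ is a P-matrix for every positive diagonal $D$.*

(d) *If $(y,y')\in V_{\sigma\tau}$ and $(z,z')\in V_{\tau\upsilon}$, then $(yz,y'z')\in V_{\sigma\upsilon}$.*

*Proof.* (a) The first assertion follows from Definition 2.1(a)–(c). The second follows by successive elimination, since all the pivots are positive. To delete the index $k$, add $t$ to $a_{kk}$, eliminate $x_k$, and let $t\to\infty$. Finally, a type that is not passive carries both $[1]$ and $[-1]$.

(b) The convolution $G$ of $F$ with a smooth nonnegative kernel of compact support is a limit of nonnegative combinations of translates of $F$, so $G\in\mathcal C$. Constant mappings are in $\mathcal C$. Hence so is $\lambda^{-1}[G(a+\lambda x)-Ga]$, and letting $\lambda\to0$ gives $G'(a)\in\mathcal M$. Such convolutions approximate $F$. The remaining assertions follow from Lemma 2.3 and by taking the mean of $G'$ on a segment.

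(c) The first pivot of $A+D$ is positive, and its Schur complement is again a member of $\mathcal M$ plus a positive diagonal matrix. By induction $\det(A+D)>0$. Apply this to each principal submatrix, and then let $D\to0$.

(d) Place the two matrices on $(1,2)$ and $(2,3)$ and add them. Increase the middle diagonal entry to some $t>0$, eliminate $x_2$, and multiply by $t$. ∎

Write $\sigma\to\tau$ if some matrix in $\mathcal M$ has a nonzero off-diagonal entry in a row of type $\sigma$ and a column of type $\tau$. We call $\mathcal C$ *irreducible* if it lies in no $\mathcal T_U$. With one type this is no restriction. If $\mathcal C$ is irreducible and $\mathcal M$ contains a matrix that is not diagonal, then

$$\text{for all }\sigma,\tau\in T\text{ there is a walk of positive length from }\sigma\text{ to }\tau. \tag{2}$$

## 3. Maximal classes

**Theorem 3.1.** *Every proper closed class is contained in a standard class, and every standard class is maximal among the proper closed classes.*

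The nearest results known to us concern the Euclidean case. Cohen and Lewkowicz [4] study maximal convex cones of matrices that are closed under inversion and arise from a Lyapunov inequality. Converse passivity theorems [11] show that a system which is stable in combination with every passive system must itself be passive. In both, the quadratic form is given in advance, whereas here the norm has to be produced from the class. Aubrun and Nechita [2] obtain the $\ell_p$ norms from a different composition law.

We need three lemmas. The first says that, unless diagonal dominance holds, off-diagonal entries can be amplified without bound.

**Lemma 3.2.** *Assume (2), that all types are passive, and that $\mathcal C$ lies in no $\mathcal A_{\infty,w}$. Consider the matrices in $\mathcal M$ of order two with $a_{11}>0$.*

(a) *For each $\sigma$, the ratio $|a_{12}|/a_{11}$ is unbounded over those whose first index has type $\sigma$.*

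(b) *If $\mathcal C\not\subset\mathcal Z$, then $a_{12}/a_{11}$ is unbounded above.*

*Proof.* Fix a type $\omega$. Let $S_\sigma$ be the closure of the set of numbers $-a_{12}/a_{11}$ for such matrices of types $(\sigma,\omega)$. We claim that if $A\in\mathcal M$, $a_{kk}>0$, and $g_j\in S_{\operatorname{type}(j)}$ for $j\ne k$, then

$$-\frac1{a_{kk}}\sum_{j\ne k}a_{kj}g_j\in S_{\operatorname{type}(k)}. \tag{3}$$

We may suppose that each $g_j$ is attained by a matrix $B_j$. Adjoin an index $0$ of type $\omega$, and add to $A$ the matrices $tB_j$ placed on $(j,0)$. For large $t$ the principal submatrix on the indices $j\ne k,0$ is a P-matrix, so these variables can be eliminated. As $t\to\infty$, their values tend to $g_jx_0$. Thus row $k$ of the resulting matrix on $(k,0)$ tends to $(a_{kk},\sum_{j\ne k}a_{kj}g_j)$, which proves (3).

In particular, if $\sigma\to\tau$, then $S_\sigma$ contains a nonzero multiple of $S_\tau$. By (2), the sets $S_\sigma$ are all bounded or all unbounded.

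Suppose they are bounded, and put $u_\sigma=\max S_\sigma-\min S_\sigma$. Each $S_\sigma$ contains $0$, and contains a nonzero number if $\sigma\to\omega$. Hence (2) gives $u>0$. Choosing extreme values of the $g_j$ in (3), we obtain

$$a_{kk}u_k\ge\sum_{j\ne k}|a_{kj}|u_j .$$

The case $a_{kk}=0$ follows by a limit. So $\mathcal C\subset\mathcal A_{\infty,w}$ with $w_\sigma=1/u_\sigma$, contrary to assumption. This proves (a).

For (b), a positive off-diagonal entry of types $(\sigma,\tau)$ shows that $S_\sigma$ contains a negative multiple of $S_\tau$. One of these two sets is therefore unbounded below. ∎

The next proof uses Pólya's theorem [15]: if a homogeneous polynomial $P(\alpha,\beta)$ is positive on the segment $\alpha,\beta\ge0$, $\alpha+\beta=1$, then all coefficients of $(\alpha+\beta)^LP$ are positive for large $L$. The passage from pointwise inequalities to inequalities between coefficients is in the spirit of [8].

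**Lemma 3.3.** *If (2) holds and all types are passive, then $\mathcal C\subset\mathcal A_{p,w}$ for some $p$ and $w$.*

*Proof.* Suppose not. We shall construct $M\in\mathcal M$ and $v$ with $v_i(Mv)_i<0$ for all $i$. Then $(M+D)v=0$ for a positive diagonal $D$, which contradicts Lemma 2.4(c).

A *test* is a pair $(A,x)$ in which $A\in\mathcal M$ and $x$ has no zero component. Put $y_i=\operatorname{sgn}(x_i)(Ax)_i$ and define $h(s)\in\mathbf R^T$ by

$$h_\sigma(s)=\sum_{\operatorname{type}(i)=\sigma}y_i|x_i|^s,\qquad s\in\mathbf R .$$

*Step 1: for each real $s$, some test has $h(s)<0$.* Taking direct sums and multiples shows that the vectors $h(s)$ form a convex cone. If this cone misses the open negative orthant, there is a nonzero $c\ge0$ with $(c,h(s))\ge0$ for every test. Given $\sigma\to\tau$, take a matrix of types $(\sigma,\tau)$ with $a_{12}\ne0$, and let $x=(-t\operatorname{sgn}a_{12},1)$ with $t>0$. Then

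$$c_\sigma t^s(ta_{11}-|a_{12}|)+c_\tau(a_{22}-ta_{21}\operatorname{sgn}a_{12})\ge0 .$$

If $c_\sigma>0$, small values of $t$ force $c_\tau>0$ and $s\ge0$. By (2), $c>0$ and $s\ge0$. Vectors with zero components are covered by passing to principal submatrices. Hence $\mathcal M\subset\mathcal A_{p,w}$ with $p=s+1$ and $w_\sigma=c_\sigma^{1/p}$, which has been excluded.

The inequality $h(s)<0$ persists under small changes of $x$ and $s$. We may therefore take every $|x_i|$ to be a rational power of $2$.

*Step 2: two tests for large $|s|$.* By Lemma 3.2, for each $\sigma$ there is a matrix of order two whose first index has type $\sigma$ and for which $|a_{12}|>2a_{11}$. Let $A$ be the direct sum of these matrices. The *upper test* uses the vector $(-2\operatorname{sgn}a_{12},1)$ in each block, and the *lower test* uses $(-\operatorname{sgn}a_{12},2)$.

In both tests $y_i<0$ at the first index of each block, and there is one such index of each type. These are exactly the indices where $|x_i|$ is largest in the upper test, and smallest in the lower test. So $h(s)<0$ for all large positive $s$ in the upper test, and for all large negative $s$ in the lower test.

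*Step 3: polynomials.* By compactness, finitely many tests $(A_k,x^k)$, including these two, serve for all real $s$. After multiplying each $x^k$ by a positive constant, there is a $\rho>1$ such that $|x_i^k|=\rho^{q_{ki}}$ with integers $q_{ki}$ and $\min_iq_{ki}=0$. Put $d_k=\max_iq_{ki}$ and

$$H_{k\sigma}(\alpha,\beta)=\sum_{\operatorname{type}(i)=\sigma}y_i^k\,\alpha^{q_{ki}}\beta^{d_k-q_{ki}} .$$

At each point of the segment $\alpha,\beta\ge0$, $\alpha+\beta=1$, there is a $k$ for which $H_{k\sigma}<0$ for all $\sigma$. At interior points this follows by writing $\alpha/\beta=\rho^s$. At the end points it follows from Step 2.

A partition of unity now gives continuous $\psi_k\ge0$ with $\sum_k\psi_kH_{k\sigma}<0$ on the segment for every $\sigma$. Replace $\psi_k$ by its Bernstein polynomial of degree $N-d_k$,

$$G_k=\sum_{l=0}^{N-d_k}g_{kl}\,\alpha^l\beta^{N-d_k-l},\qquad g_{kl}\ge0 .$$

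For large $N$, each form $P_\sigma=\sum_kG_kH_{k\sigma}$ of degree $N$ is negative on the segment. Multiply all the $G_k$ by a large power of $\alpha+\beta$, and increase $N$ accordingly. By Pólya's theorem we may then assume that all $N+1$ coefficients of every $P_\sigma$ are negative.

*Step 4: assembly.* Let $m$ be the largest order of the $A_k$. Take as indices the quadruples $(\sigma,\eta,j,r)$, where $\sigma\in T$ is the type, $\eta=\pm1$, $0\le j\le N$, and $r$ is a residue modulo $m$. Let $v$ have the value $\eta\rho^j$ at this index. For every $k$, $l$, $\eta$ and $r$, place the matrix $g_{kl}\rho^{-l}A_k$ by means of the injection

$$i\mapsto(\operatorname{type}(i),\ \eta\operatorname{sgn}x^k_i,\ l+q_{ki},\ r+i).$$

Let $M\in\mathcal M$ be the sum of all these matrices.

On one such placement $v$ equals $\eta\rho^lx^k$. At the image of $i$, the placement therefore contributes $g_{kl}y_i^k$ to the componentwise product of $\operatorname{sgn}v$ and $Mv$. Now fix an index $(\sigma,\eta',j,r')$. For each triple $(k,l,i)$ with $\operatorname{type}(i)=\sigma$ and $l+q_{ki}=j$, exactly one pair $(\eta,r)$ sends $i$ to this index. The total contribution is thus the coefficient of $\alpha^j\beta^{N-j}$ in $P_\sigma$, which is negative. ∎

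**Lemma 3.4.** *If (2) holds and some type $\omega$ is not passive, then $\mathcal C$ lies in some $\mathcal G_c$ or $\mathcal Z_\varepsilon$, or else contains every continuous mapping.*

*Proof.* Put $V=V_{\omega\omega}$. This cone is closed, because diagonal entries of type $\omega$ can be set to zero. It is preserved by componentwise multiplication and by the exchange of coordinates.

Apply Lemma 2.4(d) along walks from $\omega$ to $\sigma$ and from $\sigma$ to $\omega$. This shows that $V_{\omega\sigma}$ has a member with nonzero first coordinate and a member with nonzero second coordinate. A suitable positive combination $(b_\sigma,b'_\sigma)$ has both coordinates nonzero. By Lemma 2.4(d) again,

$$(b_\sigma\, y\,b'_\tau,\ b'_\sigma\, y'\,b_\tau)\in V\qquad\text{for all }(y,y')\in V_{\sigma\tau}. \tag{4}$$

If every member of $V$ has equal coordinates, then (4) gives $c_\sigma y=c_\tau y'$ with $c_\sigma=b_\sigma/b'_\sigma$. Hence $\mathcal C\subset\mathcal G_c$.

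If every member of $V$ is nonnegative, then $b_\tau b'_\tau>0$, and (4) gives $\varepsilon_\sigma\varepsilon_\tau y\ge0$ with $\varepsilon_\sigma=\operatorname{sgn}b_\sigma$. Hence $\mathcal C\subset\mathcal Z_\varepsilon$.

In the remaining case, $V$ has a member $(y,y')$ with $y\ne y'$ and a member with a negative coordinate. If $|y|\ne|y'|$, normalized even powers of $(y,y')$ tend to $(1,0)$ or $(0,1)$. If $y'=-y$, then $V$ contains $(1,-1)$, its square $(1,1)$, and their sum. In either event $(1,0)$ and $(0,1)$ lie in $V$. Multiplying by the member with a negative coordinate, we find that $V=\mathbf R^2$. It follows that $V_{\omega\tau}=\mathbf R^2$, and then that $V_{\sigma\tau}=\mathbf R^2$, for all $\sigma$ and $\tau$.

Take a matrix of types $(\sigma,\omega)$ with $a_{12}=a_{21}=1$, and change $a_{22}$ to a small $t>0$. Its Schur complement $a_{11}-1/t$ is negative. So no type is passive, and $\mathcal M$ contains all matrices of orders one and two. Taking sums, we see that it contains all matrices.

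Finally, let $a,z\in\mathbf R^n$ and $b\in\mathbf R$, and let $\psi$ be the inverse of $s\mapsto2s+\sin(s+b)$. Then $\psi'\ge\frac13$, and

$$(x,t)\mapsto\big(tz,\ \psi(t)-(a,x)\big)$$

is in $\mathcal C$. Eliminating $t$ and subtracting a linear mapping shows that $x\mapsto\sin((a,x)+b)\,z$ is in $\mathcal C$. By the Stone–Weierstrass theorem, sums of these mappings approximate every continuous mapping on compact sets. ∎

*Proof of Theorem 3.1.* A reducible class lies in some $\mathcal T_U$, and a class with only diagonal matrices lies in $\mathcal Z$. Every other class satisfies (2), so Lemmas 3.3 and 3.4 give the first assertion.

For maximality it is now enough to show that the standard classes are proper and that none is strictly contained in another. We use the matrices

$$Y_p=\begin{pmatrix}1-1/p&1\\0&1/p\end{pmatrix},\qquad1\le p\le\infty .$$

The matrix $Y_p$ is $\ell_p$-accretive, by Young's inequality if $1<p<\infty$ and by inspection otherwise. If it is $\ell_q$-accretive with $q<\infty$, the vectors $(1,-t)$ give $1-1/p-t+t^q/p\ge0$ for $t>0$. Equality holds at $t=1$, and differentiation gives $q=p$. It is $\ell_\infty$-accretive only when $p=\infty$.

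Consider first matrices whose indices all have the same type.

- $Y_p$ lies in $\mathcal A_{p,w}$, but in no $\mathcal G_c$, no $\mathcal Z_\varepsilon$, and no $\mathcal A_{q,w'}$ with $q\ne p$.
- $[-1]$ lies in $\mathcal G_c$ and $\mathcal Z_\varepsilon$, but in no $\mathcal A_{p,w}$.
- $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&-1\\0&0\end{smallmatrix}\right)$ separate $\mathcal G_c$ and $\mathcal Z_\varepsilon$ in both directions.
- All of these matrices lie in $\mathcal T_U$.

Next, for any types $(\sigma,\tau)$, the classes $\mathcal G_c$, $\mathcal Z_\varepsilon$ and $\mathcal A_{p,w}$ contain, respectively,

$$\begin{pmatrix}0&c_\tau\\c_\sigma&0\end{pmatrix},\qquad\begin{pmatrix}0&-\varepsilon_\sigma\varepsilon_\tau\\0&0\end{pmatrix},\qquad W^{-1}Y_pW .$$

So none of them lies in a $\mathcal T_U$. The first two families of matrices determine $c$ and $\varepsilon$ up to a factor. If the third lies in $\mathcal A_{p,w'}$, then applying $W'W^{-1}Y_pWW'^{-1}$ to $(1,-1)$ gives $w'_\sigma/w_\sigma\le w'_\tau/w_\tau$. As this holds for all $\sigma$ and $\tau$, the vectors $w$ and $w'$ are proportional. Lastly, $\mathcal T_U\subset\mathcal T_{U'}$ requires $U'\times(T\setminus U')\subset U\times(T\setminus U)$, that is, $U=U'$. ∎

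**Example 3.5.** With one type, the only standard class that contains $Y_\infty=\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$ is $\mathcal A_{\infty,e}$. The positive semidefinite matrix $\left(\begin{smallmatrix}1&-2\\-2&4\end{smallmatrix}\right)$ is not in that class. These two matrices therefore generate every continuous mapping under the rules of Definition 2.1.

## 4. Feasibility

We use two results of Moré [14, Theorems 2.5 and 3.5].

**Theorem 4.1.** *Let $F$ be continuous and let $u\ge0$.*

(a) *If the set of $x\ge0$ with $(x_i-u_i)f_i(x)\le0$ for all $i$ is bounded, then (1) has a solution.*

(b) *If $F$ is off-diagonally antitone and $Fu\ge0$, then (1) has a solution $x^*\le u$.*

The next theorem shows that the behavior of the monotone mappings is general. In a closed class, a linear feasibility theorem always extends to the strictly feasible nonlinear problems.

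**Theorem 4.2.** *For any closed class $\mathcal C$ the following are equivalent.*

(a) *Problem (1) has a solution for every strictly feasible $F\in\mathcal C$.*

(b) *Problem (1) has a solution for every feasible affine $F\in\mathcal C$.*

(c) *$\mathcal M$ contains no matrix of the form*

$$\begin{pmatrix}0&1\\\gamma&\delta\end{pmatrix},\qquad\gamma\ge0,\ \delta\ge0. \tag{5}$$

Condition (c) is akin to the criterion of Aganagić and Cottle [1] for a single $\mathrm P_0$-matrix, which examines the zero diagonal entries of its principal pivot transforms. We first note what (c) implies about the types. Let $T_0$ be the set of types whose rows, in all matrices of $\mathcal M$, have no positive off-diagonal entry.

**Lemma 4.3.** *If $\sigma\in T_0$ and $\sigma\to\tau$, then $\tau\in T_0$. If $\mathcal M$ contains no matrix (5), then every type outside $T_0$ is passive.*

*Proof.* If $\sigma\in T_0$ and $\sigma\to\tau$, some member of $V_{\sigma\tau}$ has a positive first coordinate. If $\tau\notin T_0$, some member of some $V_{\tau\upsilon}$ has a negative first coordinate. By Lemma 2.4(d), their product contradicts $\sigma\in T_0$.

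Suppose that $\sigma\notin T_0$ is not passive. Then $\mathcal M$ contains a matrix $\left(\begin{smallmatrix}0&1\\\gamma&\delta\end{smallmatrix}\right)$ with first type $\sigma$ and $\delta\ge0$. Since (5) is excluded, $\gamma<0$. The product of $(-1,-\gamma)$ and $(-\gamma,-1)$ is $(\gamma,\gamma)\in V_{\sigma\sigma}$. Scaling the corresponding matrix and setting its diagonal to zero gives $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\in\mathcal M$, a contradiction. ∎

*Proof of Theorem 4.2.* Assume (a), and let $Ax+q$ be a feasible member of $\mathcal C$. Then the problem for $Ax+q+te$ is solvable for every $t>0$. The constant terms for which the problem is solvable form a finite union of polyhedral cones, which is a closed set. This proves (b).

If (5) is in $\mathcal M$, then $Fx=(x_2-1,\ \gamma x_1+\delta x_2+1)$ is a feasible member of $\mathcal C$. Since $f_2>0$ for $x\ge0$, a solution would have $x_2=0$ and hence $f_1<0$. So (b) implies (c).

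Now assume (c), and let $F\in\mathcal C$, $u\ge0$ and $Fu>0$. Let $I_0$ be the set of indices with types in $T_0$, and let $I_1$ be its complement. By Lemmas 4.3 and 2.4(b), the components in $I_0$ depend only on the variables in $I_0$ and form an off-diagonally antitone mapping. Its complementarity problem has a solution $z\le u_{I_0}$. Replacing $u$ by $u+te$ with $t>0$ arbitrarily small, we may assume that $z<u_{I_0}$ while still $Fu>0$. Put

$$X=\{x\ge0:\ x_{I_0}=z,\ (x_i-u_i)f_i(x)\le0\text{ for all }i\}.$$

The inequalities for $i\in I_0$ hold automatically. If $X$ is bounded, Theorem 4.1(a), applied to the variables in $I_1$, gives a solution of (1), and this solution lies in $X$.

Let $x\in X$ and $d=x-u$. Put

$$\nu=\tfrac12\min_if_i(u),\qquad C=\|Fu\|_\infty+\nu+\|u\|_\infty .$$

Choose $A\in\mathcal M$ as in Lemma 2.4(b), and delete the indices at which $d_i=0$. The others split into $I_+=\{i:d_i>0\}\subset I_1$ and $I_-=\{i:d_i<0\}\supset I_0$. By the definition of $X$,

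$$(Ad)_i\le-\nu\quad(i\in I_+),\qquad (Ad)_i\ge\|u\|_\infty-C\ \text{ and }\ |d_i|\le u_i\quad(i\in I_-). \tag{6}$$

Define the diagonal matrix $D$ by requiring that $M=A+D$ satisfy

$$(Md)_i=0\quad(i\in I_+),\qquad(Md)_i=-C\quad(i\in I_-). \tag{7}$$

By (6), $D_{ii}\ge\nu/d_i$ on $I_+$ and $D_{ii}\ge1$ on $I_-$.

The matrix $M$ is block triangular. Its block on $I_1$ is a P-matrix, by Lemmas 4.3 and 2.4(c). Its block on $I_0$ has non-positive off-diagonal entries and maps the positive vector $-d_{I_0}$ to a positive vector, so it too is a P-matrix [9]. Thus $M$ is a P-matrix.

Let $k\in I_+$ and $L=nC$. By (7), $d_k=-C\sum_{j\in I_-}(M^{-1})_{kj}$, so there is a $j\in I_-$ with

$$-(M^{-1})_{kj}\ge d_k/L. \tag{8}$$

Subtract $\nu/d_k$ from $m_{kk}$ and $1$ from $m_{jj}$. The resulting matrix is still $A$ plus a nonnegative diagonal matrix, so it lies in $\mathcal M$. Since $C>|d_j|$, the argument just given shows that it is a $\mathrm P_0$-matrix. Eliminating all variables except $x_k$ and $x_j$, we obtain

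$$B=\begin{pmatrix}\alpha&\beta\\\gamma&\delta\end{pmatrix}\in\mathcal M,\qquad\alpha\ge0,\quad\delta\ge0,\quad\Delta=\alpha\delta-\beta\gamma\ge0 .$$

The corresponding Schur complement of $M$ is $S=B+\operatorname{diag}(\nu/d_k,1)$, and $(M^{-1})_{kj}=-\beta/\det S$. Therefore (8) becomes

$$L\beta\ge d_k\det S=d_k(\Delta+\alpha)+\nu(\delta+1). \tag{9}$$

If $X$ were unbounded, we could let $d_k\to\infty$ along a sequence with $k$ and $j$ fixed. By (9) we would have $\beta\ge\nu/L$, $\delta/\beta\le L/\nu$, $\alpha/\beta\to0$ and $\Delta/\beta^2\to0$. Consequently

$$\frac\gamma\beta=\frac\alpha\beta\cdot\frac\delta\beta-\frac\Delta{\beta^2}\to0 .$$

A subsequence of $B/\beta$ would converge to a matrix (5) in $\mathcal M$. Hence $X$ is bounded, and (a) holds. ∎

**Corollary 4.4.** *The conditions of Theorem 4.2 hold for $\mathcal Z$ and for $\mathcal A_{p,w}$ with $1<p\le\infty$, and fail for $\mathcal A_{1,w}$. Every irreducible closed class that satisfies them is contained in $\mathcal Z$ or in some $\mathcal A_{p,w}$, $1\le p\le\infty$.*

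*Proof.* A matrix (5) is not in $\mathcal Z$. The vector $(-t,1)$ with $t$ large shows that it is not in $\mathcal A_{p,w}$ for $p>1$. On the other hand, $Y_1$ has the form (5).

For an irreducible class, Lemma 4.3 gives $T_0=T$ or $T_0=\emptyset$. In the first case $\mathcal C\subset\mathcal Z$. In the second, (2) holds and all types are passive, so Lemma 3.3 applies. ∎

We can now say when feasibility alone is enough.

**Theorem 4.5.** *For a local closed class $\mathcal C$ the following are equivalent.*

(a) *Problem (1) has a solution for every feasible $F\in\mathcal C$.*

(b) *There is a $K\ge0$ such that $a_{ij}\le K\max\{a_{ii},0\}$ for all $A\in\mathcal M$ and $i\ne j$.*

*In that case, if $F\in\mathcal C$, $u\ge0$ and $Fu\ge0$, there is a solution $x^*\le u+K\|u\|_1e$. If $\mathcal C$ is irreducible, then (a) and (b) are also equivalent to*

(c) *$\mathcal C\subset\mathcal Z$, or $\mathcal C\subset\mathcal A_{\infty,w}$ for some $w$.*

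*Proof.* Assume (b). Then no matrix (5) is in $\mathcal M$. Suppose at first that $Fu>0$, and use the notation of the proof of Theorem 4.2. Let $x\in X$ and $k\in I_+$. Add $D_{ii}$ to $a_{ii}$ for $i\in I_+\setminus\{k\}$, and eliminate these variables. This is allowed, since the block concerned is a principal submatrix of the P-matrix $M$. By (6) and (7), the resulting matrix $B\in\mathcal M$ satisfies

$$b_{kk}d_k+\sum_{j\in I_-}b_{kj}d_j=(Ad)_k<0 .$$

The type of $k$ is passive, so $b_{kk}\ge0$, and (b) gives

$$b_{kk}d_k<\sum_{j\in I_-}b_{kj}|d_j|\le Kb_{kk}\|u\|_1 .$$

Hence $d_k<K\|u\|_1$. Thus there is a solution with $x^*\le u+K\|u\|_1e$, where $u$ has been moved by an arbitrarily small amount. If only $Fu\ge0$, apply this to $F+te$, and let both $t$ and the displacement of $u$ tend to zero. The solutions stay bounded, and any limit point solves (1) and obeys the stated bound. This proves (a).

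Suppose next that (b) fails. Pass to principal submatrices, scale them, and increase the first diagonal entry. Since $T$ is finite, we obtain one pair of types for which $\mathcal M$ contains matrices

$$A_m=\begin{pmatrix}1/m&1\\\gamma_m&\delta_m\end{pmatrix},\qquad m=1,2,\dots .$$

Let $\theta(t)=-\exp(1/t)$ for $t<0$ and $\theta(t)=0$ for $t\ge0$. This function is smooth, with $-1\le\theta\le0$ and $0\le\theta'\le1$. Put $t_m=x_1/m+x_2-1$, $L_m=|\delta_m-m\gamma_m|$, and

$$F_mx=\big(\theta(t_m),\ m\gamma_m\theta(t_m)+L_mx_2\big).$$

Then

$$F_m'(x)=\theta'(t_m)A_m+\operatorname{diag}\big(0,\ L_m-\theta'(t_m)(\delta_m-m\gamma_m)\big)\in\mathcal M .$$

Choose $\eta_m>0$ so small that $\sum_m\eta_m\,m|\gamma_m|<1$, and that the derivatives of $\eta_mF_m$ of orders $0,\dots,m$ are bounded by $2^{-m}$ on the ball of radius $m$. The mapping

$$F=(0,1)+\sum_m\eta_mF_m$$

is smooth and has its Jacobians in $\mathcal M$, so $F\in\mathcal C$ by locality. We have $f_2(x)>0$ for all $x\ge0$, and $f_1(0,1)=0$, so $F$ is feasible. A solution of (1) would have $x_2=0$. But

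$$f_1(x_1,0)=\sum_m\eta_m\,\theta(x_1/m-1)<0$$

for every $x_1$. Thus (a) fails.

Clearly (c) implies (b). Conversely, let $\mathcal C$ be irreducible, satisfy (b), and not lie in $\mathcal Z$. By Lemma 4.3, $T_0$ is empty and all types are passive. Since (2) holds, Lemma 3.2(b) would contradict (b) unless $\mathcal C$ lies in some $\mathcal A_{\infty,w}$. ∎

The implication from (c) to (a) is, after a scaling of the variables, the content of Theorems 3.4 and 3.5 of [14]. What is new is the converse, together with the criterion (b), which also covers reducible classes. Locality was used only to prove that (a) implies (b).

Theorem 4.5 also accounts for the failure that Megiddo [12] found for monotone mappings. Every irreducible local closed class outside (c) contains a smooth feasible mapping of two variables for which (1) has no solution. This applies, for example, to the $\ell_p$-accretive mappings with $1<p<\infty$, although by Corollary 4.4 all their feasible linear problems and all their strictly feasible nonlinear problems are solvable.
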